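# Exceptional Sets for Almost Sure Rates in Lipschitz Regression with Widely Orthant Dependent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen obtained the almost sure rate $n^{-1/4}$ in fixed design regression with widely orthant dependent errors whose dominating coefficients satisfy $\log g(n)=o(\log^{3/2}n)$. We determine how fast $g(n)$ may grow before every estimator loses this rate, and on how large a set it is lost. We consider Lipschitz functions on the unit interval, errors with bounded variances, and $\log g$ regularly varying with index $\gamma\in(0,1)$. For a nested quasi-uniform design, the rate is attainable at every point if and only if $\log g(n)=O(n^{1/4})$, and at almost every point if and only if $\sum n^{-3/2}\log g(n)<\infty$. For such a design and $1/4\le\gamma\le1/2$, the best possible bound on the Hausdorff dimension of the set of failure is $4\gamma-1$. For the design $i/n$, the first condition is necessary even for the rate at almost every point. Corresponding results are proved for every rate $n^{-\rho}$ with $0<\rho<1/3$.

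## 1. Introduction

Exponential inequalities for widely orthant dependent (WOD) random variables differ from the classical ones by a factor $g(n)$, the dominating coefficient. In regression, this factor is usually charged in full to each point at which the function is estimated. However, there is only one such factor for the whole sample, and disjoint windows have to share it. We show that this sharing decides where an almost sure rate can hold, and we prove matching lower bounds for all estimators.

**1.1. Brief Review.** We study the model
$$Y_{ni}=f(x_{ni})+\varepsilon_i,\qquad 1\le i\le n,\tag{1}$$
with known design points $x_{ni}\in[0,1]$. The design is *nested* if $x_{ni}=x_i$ does not depend on $n$, so that a single experiment is observed for longer and longer.

Weighted estimators $\sum_iW_{ni}(x)Y_{ni}$ were studied by Georgiev [1] for independent errors. Shen [2] proved a Bernstein-type inequality under wide dependence. From it, [2, Theorem 7] derives the almost sure rate $O(n^{-1/4})$ at a given point for a class of weights. The assumptions are a local Lipschitz condition, bounded fourth moments, and $\log g(n)=o(\log^{3/2}n)$. The result is applied there to nearest neighbor weights on the design $x_{ni}=i/n$. Shen allows arrays whose $n$th row has the law of $(\varepsilon_1,\dots,\varepsilon_n)$. Since (1) is a special case, our lower bounds apply to that setting too.

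Further consistency results for WOD errors are due to Wang et al. [3] and Zhu et al. [4]. He [5] obtained rates approaching $n^{-1/3}$ for the Priestley–Chao estimator; this is the optimal order for independent errors [6]. These papers give sufficient conditions for particular estimators. We know of no earlier description of the sets on which a rate must fail under wide dependence.

The following table gives our results for Shen's rate $n^{-1/4}$, under assumptions (D) and (R) below. Each condition is necessary and sufficient for the existence of an estimator with the stated almost sure behavior.

| The rate holds | Nested design | Design $i/n$ |
|---|---|---|
| at every point | $\log g(n)=O(n^{1/4})$ | $\log g(n)=O(n^{1/4})$ |
| outside a set of zero Hausdorff measure $\mathcal H^t$, $0<t<1$ | $\sum n^{-(5+t)/4}\log g(n)<\infty$ | $\log g(n)=O(n^{1/4})$ |
| at almost every point | $\sum n^{-3/2}\log g(n)<\infty$ | $\log g(n)=O(n^{1/4})$ |

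For example, on a nested design the rate survives almost everywhere when $\log g(n)\sim\sqrt n/\log^2n$. When $\log g(n)\sim\sqrt n/\log n$, every estimator can lose it almost everywhere. Under bounded fourth moments, the positive results are achieved by a linear estimator from Shen's class.

Several of the ideas used here have precedents. Lower bounds from bumps with random signs at infinitely many scales appear in Antos et al. [7]. Zhao and Wan [8] hide a bump by corrupting a limited number of responses, and find different global and uniform risks. Our estimator compares bandwidths in the spirit of Lepskii [9]. Lemma 10 uses the argument that Carleson families are sparse [10]. Dimension counts of the kind in Corollary 13 are familiar from the fast points of Brownian motion [11] and the divergence sets of Fourier and wavelet series [12].

**1.2. Wide Dependence and Thin Sets.** The next definition and proposition come from Wang et al. [13]; see also [2, Proposition 2].

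**Definition 1.** The sequence $\{\varepsilon_i\}$ is WOD with dominating coefficients $g(n)$ if, for all $n$ and all real $y_1,\dots,y_n$,
$$P\Big(\bigcap_{i\le n}\{\varepsilon_i>y_i\}\Big)\le g(n)\prod_{i\le n}P(\varepsilon_i>y_i),\tag{2}$$
and the same holds with the events $\{\varepsilon_i\le y_i\}$.

**Proposition 2.** *If $\{\varepsilon_i\}$ is WOD and the functions $h_i\ge0$ are all nondecreasing or all nonincreasing, then*
$$E\prod_{i\le n}h_i(\varepsilon_i)\le g(n)\prod_{i\le n}Eh_i(\varepsilon_i).\tag{3}$$

We take $g\ge1$ to be nondecreasing and write $L(n)=\log g(n)$. Let $\mathcal E(g)$ be the class of WOD sequences with coefficients $g(n)$, $E\varepsilon_i=0$ and $E\varepsilon_i^2\le1$. Let $\mathcal F$ be the class of functions on $[0,1]$ with $|f|\le1$ and Lipschitz constant at most $1$.

An *estimator* is any sequence of real Borel functions $f_n(x)=f_n(x;Y_{n1},\dots,Y_{nn})$. For $0<\rho<1/3$, its *exceptional set* is
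$$X_\rho=\Big\{x\in[0,1):\ \sup_n n^\rho|f_n(x)-f(x)|=\infty\Big\}.\tag{4}$$
Let $\mathcal D_j$ be the family of half-open dyadic subintervals of $[0,1)$ of length $2^{-j}$, and let $Q_j(x)$ be the member containing $x$. Put
$$n_j=\lceil2^{j/\rho}\rceil,\qquad N_j=8^jL(n_j)/n_j,\tag{5}$$
where $\lceil\cdot\rceil$ denotes rounding up.

**Definition 3.** A set $E\subset[0,1)$ is *thin* (for $g$ and $\rho$) if there are numbers $u(Q)\ge0$ such that
$$\sum_{Q\in\mathcal D_j}u(Q)\le N_j\quad(j\ge1),\qquad \limsup_{j\to\infty}u(Q_j(x))=\infty\quad(x\in E).\tag{6}$$

It is enough to have the bound $CN_j$ for all large $j$, since $u$ can be rescaled and set to zero on finitely many levels. Every thin set lies in a Borel thin set. Informally, shifting the errors by $2^{-j}$ on one interval of $\mathcal D_j$ up to time $n_j$ uses an amount $n_j8^{-j}$ of $\log g(n_j)$. Thus $N_j$ counts the intervals that can be spoiled at once.

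Section 2 contains a Bernstein-type inequality and a construction of WOD sequences. Section 3 gives the upper bounds, and Section 4 gives the lower bounds and the resulting criteria.

The letters $c,C$ stand for positive constants that may change from line to line, and $y^+=\max(y,0)$. Two assumptions will be invoked where needed.

**(D)** There is $\kappa\ge1$ such that, for all large $n$, every interval $I\subset[0,1)$ with $|I|\ge n^{-1/2}$ satisfies $\kappa^{-1}n|I|\le\#\{i\le n:x_{ni}\in I\}\le\kappa n|I|$.

**(R)** $L$ is regularly varying with index $\gamma\in(0,1)$.

The quasi-uniformity condition (D) holds for $i/n$ and for the nested van der Corput design. Condition (R) gives $L(n)=n^{\gamma+o(1)}$. By Potter's bounds [14, Theorem 1.5.6], it also gives
$$c(n/m)^{\gamma/2}\le L(n)/L(m)\le C(n/m)^{(1+\gamma)/2}\tag{7}$$
for all large $m$ and all $n\ge m$.

## 2. A Simultaneous Bernstein-Type Inequality and a Construction of WOD Sequences

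The first result controls many disjoint blocks while paying the factor $g(n)$ only once.

**Theorem 4.** *Let $\{\varepsilon_i\}$ be WOD and let $\lambda>0$. For $i\le n$, let $Z_i$ be a nondecreasing function of $\varepsilon_i$ with $EZ_i=0$, $EZ_i^2\le1$ and $|Z_i|\le1/\lambda$. Let $B_1,\dots,B_M$ be disjoint subsets of $\{1,\dots,n\}$, and let $\mathcal S_q$ be a nonempty family of at most $R$ subsets of $B_q$. Put*
$$\Delta_q=\max_{S\in\mathcal S_q}\Big(\lambda\Big|\sum_{i\in S}Z_i\Big|-\lambda^2|S|-\log(MR)\Big)^+.$$
*Then, for every $t>0$,*
$$P\Big(\sum_{q\le M}\Delta_q\ge2t\Big)\le2g(n)e^{1-t}.\tag{8}$$

*Proof.* Write $V(S)=\exp(\lambda\sum_{i\in S}Z_i-\lambda^2|S|)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $Ee^{\pm\lambda Z_i}\le e^{\lambda^2}$. Hence (3) gives $EV(S)\le g(n)$ for every $S\subset\{1,\dots,n\}$.

Define $\Delta_q'$ like $\Delta_q$, but without the absolute value. Then
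$$\exp\Big(\sum_q\Delta_q'\Big)\le\prod_q\Big(1+\frac1{MR}\sum_{S\in\mathcal S_q}V(S)\Big).$$
The blocks are disjoint, so the product expands into a combination of variables $V(S)$. Its coefficients are nonnegative and have sum at most $(1+1/M)^M\le e$. Markov's inequality gives $P(\sum_q\Delta_q'\ge t)\le g(n)e^{1-t}$. The same bound holds for the quantities $\Delta_q''$ formed from $-Z_i$, and $\Delta_q\le\Delta_q'+\Delta_q''$. □

In the other direction, we show that a WOD sequence can hide a symmetric random shift whose squared length is a small multiple of $L(n)$. Let $\xi_1,\xi_2,\dots$ be independent with the logistic density $p(y)=\cosh^{-2}(2y)$, which has variance $\pi^2/48$. The function $\ell=\log p$ satisfies
$$|\ell'|\le4,\qquad|\ell''|\le8,\qquad E\ell'(\xi_1)=0.\tag{9}$$
Let $I_k=\{i:2^{k-1}<i\le2^k\}$.

**Theorem 5.** *Assume (R). There is $\delta>0$, depending only on $g$, with the following property. Suppose that the constants $\alpha_i\ge0$ satisfy*
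$$\sup_i\alpha_i\le\tfrac14,\qquad\sum_{i\in I_k}\alpha_i^2\le\delta L(2^k)\quad\text{for all large }k.\tag{10}$$
*Let $a=(a_i)$ be a random sequence, independent of $\xi$, such that $|a_i|\le\alpha_i$ and $-a$ has the same law as $a$. Then there is $\varepsilon\in\mathcal E(g)$ whose law on $\mathbb R^{\mathbb N}$ is absolutely continuous with respect to that of $\xi+a$. Each $\varepsilon_i$ has a symmetric density $q_i\le4p$, and the joint density of $(\varepsilon_1,\dots,\varepsilon_n)$ is at most $g(n)\prod_{i\le n}q_i(y_i)$ for every $n$.*

*Proof.* By (7), there is $C_0$ such that $\sum_{r\le k}L(2^r)\le C_0L(2^{k-1})$ for all large $k$. Put
$$\delta=\frac1{20C_0},\qquad d_k=\delta L(2^k),\qquad\eta_k=e^{-d_k/32}.$$
By (7) again, $\sum2^k\eta_k<\infty$. Choose $k_0$ so that the bound defining $C_0$, the block bound in (10), $d_k\ge1$ and $\eta_k\le1/4$ all hold for $k>k_0$, and so that
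$$\prod_{k>k_0}(1-\eta_k)^{-2^k}\le2,\qquad L(2^{k_0})\ge2\log2.$$

First fix a value of $a$, and let $P_a$ be the law of $\xi+a$. For $k>k_0$, define
$$G_k=\Big\{y:\sum_{i\in I_k}\big[\ell(y_i-a_i)-\ell(y_i)\big]\le6d_k\Big\}.$$
Under $P_a$ the summands are independent. By (9), the $i$th has modulus at most $4\alpha_i\le d_k$ and mean at most $4\alpha_i^2$. If one coordinate is fixed, then outside $G_k$ the sum of the other terms exceeds its mean by more than $d_k$. Hoeffding's inequality [15] therefore gives, for every $i\in I_k$ and every value of $y_i$,
$$P_a(G_k^c\mid y_i)\le\exp\Big(-\frac{2d_k^2}{64d_k}\Big)=\eta_k.\tag{11}$$

Define a law $\widetilde P_a$ as follows. The first $2^{k_0}$ coordinates are independent with density $p$. The blocks $I_k$, $k>k_0$, are independent of these and of each other, and block $I_k$ has its $P_a$-law conditioned on $G_k$. Since $p>0$ and $\prod_kP_a(G_k)>0$, we have $\widetilde P_a\ll P_a$.

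Let the law of $\varepsilon$ be the average of $\widetilde P_a$ over $a$. It is absolutely continuous with respect to the law of $\xi+a$. It is also symmetric, because $y\mapsto-y$ carries $\widetilde P_a$ to $\widetilde P_{-a}$.

For $i\in I_k$ with $k>k_0$, (11) shows that the $i$th marginal density of $\widetilde P_a$ lies between $(1-\eta_k)p(y-a_i)$ and $(1-\eta_k)^{-1}p(y-a_i)$. Jensen's inequality, (9) and $Ea_i=0$ give $Ep(y-a_i)\ge e^{-4\alpha_i^2}p(y)$. Consequently,
$$(1-\eta_k)e^{-4\alpha_i^2}p\le q_i\le(1-\eta_k)^{-1}e^{4\alpha_i}p\le4p.\tag{12}$$
In particular, $E\varepsilon_i=0$ and $E\varepsilon_i^2\le\pi^2/12<1$.

For $n\le2^{k_0}$ the first $n$ variables are independent. Let $n\in I_K$ with $K>k_0$. For every $a$, the density of block $I_k$ under $\widetilde P_a$ is at most $e^{6d_k}(1-\eta_k)^{-1}\prod_{i\in I_k}p(y_i)$. Multiply these bounds for $k_0<k\le K$, integrate out the coordinates after $n$, average over $a$, and use the lower bound in (12). The ratio of the joint density to $\prod_{i\le n}q_i(y_i)$ is then at most
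$$2\exp\Big(10\sum_{k_0<k\le K}d_k\Big)\le2e^{L(n)/2}\le g(n).$$
Integration over orthants shows that $\varepsilon$ is WOD. □

## 3. The Almost Sure Rate outside a Thin Set

Let $T_l(y)=\max(-2^l,\min(y,2^l))$. Let $A_{n,l}(x)$ be the average of $T_l(Y_{ni})$ over those $i\le n$ with $x_{ni}\in Q_l(x)$, or $0$ if there are none.

For given $n$ and $x$, put $\theta_0=0$. For $l\ge1$, let $\theta_l$ be the point nearest to $A_{n,l}(x)$ in the interval $[\theta_{l-1}-3\cdot2^{-l},\ \theta_{l-1}+3\cdot2^{-l}]$. Define
$$\hat f_n(x)=\lim_{l\to\infty}\theta_l.\tag{13}$$
This estimator depends on neither $g$ nor $\rho$. Assumption (R) is not needed in this section.

**Theorem 6.** *Assume (D), and let $f\in\mathcal F$, $\varepsilon\in\mathcal E(g)$ and $0<\rho<1/3$.*

*(i) If $L(n)=O(n^{1-3\rho})$, then $\sup_{x\in[0,1)}|\hat f_n(x)-f(x)|=O(n^{-\rho})$ a.s.*

*(ii) If the design is nested, then the exceptional set $X_\rho$ of $\hat f_n$ is a.s. thin.*

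*Proof.* We first check that
$$|\theta_l-f(x)|\le\max\big\{|A_{n,l}(x)-f(x)|,\ |\theta_{l-1}-f(x)|-3\cdot2^{-l}\big\}.$$
This is clear if $\theta_l=A_{n,l}(x)$. Otherwise suppose, by symmetry, that $A_{n,l}(x)>\theta_l=\theta_{l-1}+3\cdot2^{-l}$. The first term is then an upper bound when $f(x)<\theta_l$, and the second is one when $f(x)\ge\theta_l$.

Subtract $3\cdot2^{-l}$ from both sides and iterate. Since $|\theta_0-f(x)|\le1$ and $|\hat f_n(x)-\theta_j|\le3\cdot2^{-j}$, we obtain for every $j\ge1$
$$|\hat f_n(x)-f(x)|\le6\cdot2^{-j}+\max_{1\le l\le j}\big(|A_{n,l}(x)-f(x)|-3\cdot2^{-l}\big)^+.\tag{14}$$

Let $j$ be large, $n_{j-1}<n\le n_j$, $1\le l\le j$ and $Q\in\mathcal D_l$. By (D), the set $S_{n,Q}=\{i\le n:x_{ni}\in Q\}$ has at least $cn_j2^{-l}$ elements. Put $\lambda=2^{-l-1}$ and $Z_i=T_l(Y_{ni})-ET_l(Y_{ni})$. These variables meet the hypotheses of Theorem 4, because $T_l$ is nondecreasing, $1$-Lipschitz and bounded by $2^l$. Define
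$$\Delta_n(Q)=\Big(\lambda\Big|\sum_{i\in S_{n,Q}}Z_i\Big|-\lambda^2|S_{n,Q}|-2\log n_j\Big)^+.$$
The inequality $(|y|-b)^+\le y^2/(4b)$ gives $|ET_l(Y_{ni})-f(x_{ni})|\le2^{-l-1}$. Hence, for $x\in Q$,
$$\begin{aligned}|A_{n,l}(x)-f(x)|&\le2^{-l}+2^{-l-1}+\lambda+\frac{2\log n_j+\Delta_n(Q)}{\lambda|S_{n,Q}|}\\&\le3\cdot2^{-l}+C4^ln_j^{-1}\Delta_n(Q).\end{aligned}\tag{15}$$
The last step uses $8^jn_j^{-1}\log n_j\to0$, which holds because $\rho<1/3$.

For $Q\in\mathcal D_j$, let $Q^{(l)}$ be its ancestor in $\mathcal D_l$. By (14) and (15),
$$2^j|\hat f_n(x)-f(x)|\le6+v_n(Q_j(x)),\qquad v_n(Q)=\frac{C2^j}{n_j}\sum_{l=1}^j4^l\Delta_n(Q^{(l)}).\tag{16}$$

For (i), apply Theorem 4 to each pair $(n,l)$, with $M=2^l$, $R=1$ and $t=L(n_j)+3\log n_j$. For a given $j$, the probabilities in (8) add up to at most $2ejn_j^{-2}$. By the Borel–Cantelli lemma, a.s. for all large $j$ and all $l\le j$,
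$$\max_{n_{j-1}<n\le n_j}\ \sum_{Q\in\mathcal D_l}\Delta_n(Q)\le2L(n_j)+6\log n_j.\tag{17}$$
Each interval of $\mathcal D_l$ has $2^{j-l}$ descendants in $\mathcal D_j$. Thus, for large $j$,
$$\max_{n_{j-1}<n\le n_j}\ \sum_{Q\in\mathcal D_j}v_n(Q)\le C8^j\,\frac{L(n_j)+\log n_j}{n_j}\le CN_j+1.\tag{18}$$
Under the hypothesis of (i), $N_j$ is bounded. Since $n^\rho\le2^{j+1}$, (16) proves (i).

For (ii), the variables $Z_i$ no longer depend on $n$. Apply Theorem 4 once for each pair $(j,l)$, with the same $t$. The blocks are the disjoint sets $S_{n_j,Q}$, $Q\in\mathcal D_l$, and the families are $\{S_{n,Q}:n_{j-1}<n\le n_j\}$, so that $MR\le n_j^2$. This gives (17), and hence (18), with the maximum *inside* the sum.

For $Q\in\mathcal D_j$, put $u(Q)=(\max_{n_{j-1}<n\le n_j}v_n(Q)-1)^+$. Then $\sum_{Q\in\mathcal D_j}u(Q)\le CN_j$ for all large $j$. By (16), $u(Q_j(x))$ is unbounded for each $x\in X_\rho$. □

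**Corollary 7.** *If in addition $\sup_iE\varepsilon_i^4<\infty$, then Theorem 6 also holds for the linear estimator $\bar f_n(x)$ that averages the $Y_{ni}$ with $x_{ni}\in Q_j(x)$, where $n_{j-1}<n\le n_j$.*

*Proof.* By (15), the bound (16) holds with $A_{n,j}$ in place of $\hat f_n$. Uniformly in $x$ and in $n_{j-1}<n\le n_j$,
$$2^j|\bar f_n(x)-A_{n,j}(x)|\le\frac{C4^j}{n_j}\sum_{i\le n_j}(|\varepsilon_i|+1-2^j)^+.$$
The right side has expectation at most $C2^{-j}$, so it tends to $0$ a.s. □

For $\rho=1/4$ and large $n$, the weights of $\bar f_n$ are nonnegative, sum to $1$, are $O(n^{-3/4})$, and vanish when $|x_{ni}-x|>n^{-1/4}$. They therefore satisfy conditions $(A_1)$–$(A_3)$ of [2].

## 4. Lower Bounds for All Estimators Based on WOD Errors

Fix $0<\rho<1/3$.

**Definition 8.** A set $E\subset[0,1)$ is *unavoidable* if there are a sequence $\varepsilon\in\mathcal E(g)$ with marginal densities at most $4p$, and a random $f\in\mathcal F$ independent of $\varepsilon$, such that $P(x\in X_\rho)=1$ for every estimator and every $x\in E$.

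Such errors have uniformly bounded moments of each order, although they need not be identically distributed. Their joint law is chosen before the estimator, so knowing it does not help. Fubini's theorem gives the following consequence.

**(F)** If $E$ is an unavoidable Borel set and $\mu$ is a probability measure on $E$, then for every estimator there is a nonrandom $f\in\mathcal F$ such that, under these errors, $\mu(X_\rho)=1$ a.s.

The next lemma confuses a bump in the regression function with a bump in the errors.

**Lemma 9.** *Assume (R). Let $\{\varphi_b\}$ be a countable family of nonnegative functions on $[0,1]$ such that*
$$\sum_b\varphi_b\le1,\qquad\sum_b|\varphi_b(x)-\varphi_b(y)|\le|x-y|.\tag{19}$$
*Let $\{\psi_e\}$ be a countable family of nonnegative sequences such that $\alpha_i=\sum_e\psi_e(i)$ satisfies (10). Suppose that for each $x\in E$ there are distinct indices $b_1,b_2,\dots$, distinct indices $e_1,e_2,\dots$, and positive integers $\nu_m$ with*
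$$\varphi_{b_m}(x_{\nu_m,i})=\psi_{e_m}(i)\quad(i\le\nu_m),\qquad\nu_m^\rho\varphi_{b_m}(x)\to\infty.\tag{20}$$
*Then $E$ is unavoidable.*

*Proof.* Take independent fair signs $s_b$ and $t_e$, independent of $\xi$. Put $f=\sum_bs_b\varphi_b\in\mathcal F$ and $a_i=\sum_et_e\psi_e(i)$. We first use the errors $\xi+a$.

Fix an estimator, a point $x\in E$ and an integer $K$, and let
$$G=\Big\{\sup_nn^\rho|f_n(x)-f(x)|\le K\Big\}.$$
Let $\sigma_m$ be the measure-preserving map that exchanges $s_{b_m}$ and $t_{e_m}$. By (20), it leaves row $\nu_m$ of the data unchanged. On the event $U_m=\{s_{b_m}\ne t_{e_m}\}$, it changes $f(x)$ by $2\varphi_{b_m}(x)$ in absolute value, and this exceeds $2K\nu_m^{-\rho}$ for large $m$. Hence
$$G\cap\sigma_m^{-1}G\cap U_m=\emptyset\quad\text{for large }m.\tag{21}$$

Given $\eta>0$, choose an event $G'$, depending only on $\xi$ and finitely many signs, with $P(G\triangle G')\le\eta$. For large $m$, the event $G'$ is invariant under $\sigma_m$ and independent of $U_m$. Then (21) gives $P(G')/2=P(G'\cap U_m)\le2\eta$, so $P(G)\le5\eta$. Thus $P(G)=0$ for every $K$, and $x\in X_\rho$ a.s.

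Finally, take $\varepsilon$ from Theorem 5, independent of $f$. The law of $(f,\varepsilon)$ is absolutely continuous with respect to that of $(f,\xi+a)$, so the conclusion persists. □

We will need plateaus of very different widths whose slopes do not accumulate. Write $3J$ for the union of a dyadic interval $J$ and its two neighbors of the same length in $\mathbb R$.

**Lemma 10.** *For every family $\mathcal J$ of disjoint dyadic subintervals of $[0,1)$, there are functions $\tau_J$, $J\in\mathcal J$, such that $0\le\tau_J\le|J|/2$, $\tau_J=|J|/2$ on $J$, $\tau_J=0$ outside $3J$, and*
$$\sum_J|\tau_J(x)-\tau_J(y)|\le2|x-y|,\qquad\sum_{|J|\le h}\tau_J\le3h\quad(h>0).\tag{22}$$

*Proof.* Suppose first that $\mathcal J$ is finite, and let $J^-$ be the left neighbor of $J$. In order of increasing length, we choose disjoint measurable sets $F_J^-\subset J^-$ of measure $|J|/2$.

To see that this is possible, suppose that an earlier set $F_I^-$ meets $J^-$. Then $I^-\subset J^-$, so $I\subset J^-\cup J$, and disjointness forces $I\subset J^-$. These intervals $I$ have total length at most $|J|$. The earlier sets therefore occupy at most half of $J^-$.

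Choose disjoint sets $F_J^+$ in the right neighbors in the same way, and put
$$\tau_J(x)=\int_{-\infty}^x\big(\mathbf 1_{F_J^-}-\mathbf 1_{F_J^+}\big).$$
Then $\sum_J|\tau_J'|\le2$ a.e., which gives the first part of (22). The second part holds because a point lies in $3J$ for at most three intervals $J$ of each length.

If $\mathcal J$ is infinite, exhaust it by finite families and use the Arzelà–Ascoli theorem with a diagonal argument. All the stated properties pass to the limit. □

**Theorem 11.** *Assume (R), and let the design be nested and satisfy (D). Then every thin set is unavoidable.*

*Proof.* Let $E$ and $u$ satisfy (6), and let $m_0\ge5$ be an integer to be chosen later. For $m\ge m_0$, consider the dyadic intervals $J\subset[0,1)$ that contain a dyadic interval $Q$ with
$$|Q|=4^{-m}|J|,\qquad u(Q)\ge64^m.$$
Let $\mathcal J_m$ consist of the maximal such $J$. Its members are disjoint, and by (6) they cover $E$. Let $\mathcal J_{m,j}$ be the set of members of length $4^m2^{-j}$. Then
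$$\#\mathcal J_{m,j}\le64^{-m}N_j.\tag{23}$$

Apply Lemma 10 to each $\mathcal J_m$ separately. For $J\in\mathcal J_{m,j}$, put
$$\varphi_{m,J}=2^{-m}\tau_J,\qquad\psi_{m,J}(i)=\varphi_{m,J}(x_i)\,\mathbf 1\{i\le n_j\}.$$
By (22), condition (19) holds and $\alpha_i\le6\cdot2^{-m_0}\le1/4$. If $x\in J\in\mathcal J_{m,j}$, then $n_j^\rho\varphi_{m,J}(x)\ge2^{m-1}$. So (20) holds for every $x\in E$, with $b_m=e_m=(m,J)$ and $\nu_m=n_j$.

It remains to verify the block bound in (10). Let $n=2^k$ be large. Only levels $j$ with $n_j>n/2$ contribute to $\alpha_i$ for $i\in I_k$.

By (22), the intervals with $|J|<n^{-1/2}$ contribute at most $n^{-1/2}$ to each $\alpha_i$. Their contribution thus has Euclidean norm at most $1$ on $I_k$.

For a pair $(m,j)$ with $4^m2^{-j}\ge n^{-1/2}$, each point lies in at most three of the sets $3J$, $J\in\mathcal J_{m,j}$. By (D), each of these sets contains at most $3\kappa n|J|$ of the first $n$ design points. Using (23) and (5), we get
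$$\sum_{i\le n}\Big(\sum_{J\in\mathcal J_{m,j}}\varphi_{m,J}(x_i)\Big)^2\le3\cdot64^{-m}N_j\cdot3\kappa n4^m2^{-j}\cdot4^{m-1-j}=\frac{9\kappa}4\,4^{-m}\,\frac{nL(n_j)}{n_j}.$$
Minkowski's inequality and (7) now give
$$\begin{aligned}\Big(\sum_{i\in I_k}\alpha_i^2\Big)^{1/2}&\le1+C\sum_{m\ge m_0}2^{-m}\sum_{j:\,n_j>n/2}\Big(\frac n{n_j}\Big)^{(1-\gamma)/4}L(n)^{1/2}\\&\le1+C2^{-m_0}L(n)^{1/2},\end{aligned}$$
where $C$ does not depend on $m_0$. Choose $m_0$ with $C2^{-m_0}\le\sqrt\delta/2$. Since $L(n)\to\infty$, (10) holds, and Lemma 9 applies. □

The design $i/n$ behaves differently. In row $n$, a block of errors with indices near $M$ sits near the point $M/n$. As $n$ grows, a single spoiled block therefore travels across the interval.

**Theorem 12.** *Assume (R) and let $x_{ni}=i/n$. If $\limsup_nL(n)/n^{1-3\rho}=\infty$, then the whole interval $(0,1)$ is unavoidable.*

*Proof.* For each $m\ge1$ we choose a large even integer $M=M_m$ and put
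$$H=mM^{-\rho},\qquad d=\lceil17m^22^mMH\rceil,\qquad\psi_m(y)=H\Big(1-\frac{|y-M|}{2d}\Big)^+.$$
We have
$$\sum_i\psi_m(i)^2\le4dH^2\le72m^52^mM^{1-3\rho}.$$
By hypothesis, we can choose the $M_m$ successively so that this is at most $\delta L(M/2)$, while $H\le1/4$, $d\le M/4$ and $M_{m+1}\ge8M_m$.

The function $\psi_m$ vanishes outside $(M/2,3M/2)$. Each block $I_k$ meets at most one of these intervals, and if it does, then $2^k>M/2$. Hence (10) holds.

For $\nu\in\{M+rd:r=0,1,\dots,\lfloor mM/d\rfloor\}$, define $\varphi_{m,\nu}(x)=\psi_m(\nu x)$. If $|\nu x-M|<2d$ for some such $\nu$, then $x\ge1/(4m)$, because $\nu\le2mM$. The points $\nu x$ are then at least $d/(4m)$ apart, so at most $17m$ of them lie in $(M-2d,M+2d)$. Each $\varphi_{m,\nu}$ has slope at most $mMH/d$. Therefore
$$\sum_\nu|\varphi_{m,\nu}'|\le17m^2MH/d\le2^{-m}\quad\text{a.e.}$$
All these functions vanish at $0$, so (19) follows.

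Fix $x\in(0,1)$ and let $m\ge1/x$. As $\nu$ increases, $\nu x$ runs from a value at most $M$ to a value at least $M$, in steps of at most $d$. Some $\nu$ therefore has $|\nu x-M|\le d$, and for it
$$\nu^\rho\varphi_{m,\nu}(x)\ge M^\rho H/2=m/2.$$
Moreover, $\varphi_{m,\nu}(i/\nu)=\psi_m(i)$ for all $i\le\nu$. This is (20), and Lemma 9 completes the proof. □

We finish by turning these theorems into explicit criteria. Call a property of $X_\rho$ *attainable* if some estimator has it a.s. for every $f\in\mathcal F$ and every $\varepsilon\in\mathcal E(g)$.

For the design $i/n$ under (R), Theorems 6(i) and 12 and (F) already give the answer. If $L(n)=O(n^{1-3\rho})$, then $X_\rho=\emptyset$ is attainable. Otherwise, for every estimator there is a model in which $X_\rho$ a.s. has full Lebesgue measure. Nested designs have a range of intermediate cases.

**Corollary 13.** *Assume (R), and let the design be nested and satisfy (D).*

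*(i) For a Borel probability measure $\mu$ on $[0,1)$, the property $\mu(X_\rho)=0$ is attainable if and only if $\mu$ vanishes on every Borel thin set.*

*(ii) The property $X_\rho=\emptyset$ is attainable if and only if $\log g(n)=O(n^{1-3\rho})$.*

*(iii) For $0<t\le1$, the property $\mathcal H^t(X_\rho)=0$ is attainable if and only if*
$$\sum_nn^{(3-t)\rho-2}\log g(n)<\infty.\tag{24}$$
*If (24) fails for $t=1$, then $[0,1)$ is unavoidable.*

*(iv) The least $d\ge0$ for which $\dim_HX_\rho\le d$ is attainable is*
$$\min\Big\{1,\Big(3-\frac{1-\gamma}\rho\Big)^+\Big\}.$$

*Whenever one of these properties is attainable, the estimator (13) attains it.*

*Proof.* In (i), sufficiency follows from Theorem 6(ii). If $E$ is a Borel thin set with $\mu(E)>0$, apply Theorem 11 and (F) to $\mu(\cdot\mid E)$.

The condition in (ii) says that $N_j$ is bounded, and in that case only the empty set is thin. Otherwise each singleton $\{x\}$ is thin, as one sees by taking $u(Q_j(x))=N_j$ and $u=0$ elsewhere. Then (i) applies to the point mass at $x$.

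For (iii), group the terms with $n_{j-1}<n\le n_j$. By (7), condition (24) is equivalent to $\sum_jN_j2^{-jt}<\infty$. Each point of a thin set lies in infinitely many intervals with $u(Q)\ge1$, and $\mathcal D_j$ contains at most $N_j$ of these. So if the series converges, every thin set is $\mathcal H^t$-null.

Suppose that the series diverges. Take a probability measure $\mu$ with support $K\subset[0,1]$ such that
$$c_1r^t\le\mu((y-r,y+r))\le c_2r^t\qquad(y\in K,\ 0<r\le1).\tag{25}$$
For $t=1$ we use Lebesgue measure. For $t<1$ we use the natural measure on a self-similar Cantor set of dimension $t$. We show that $K\cap[0,1)$ is thin.

Let $\Phi$ be the distribution function of $\mu$, and let $V$ be an interval of length less than $c_12^{-jt}$. Then $K\cap\Phi^{-1}(V)$ meets at most four members of $\mathcal D_j$. Otherwise it would contain points $y_1<y_2<y_3$ with both gaps at least $2^{-j}$, and (25) at $y_2$ would give $\Phi(y_3)-\Phi(y_1)\ge c_12^{-jt}$. For an arc $V$ of $\mathbb R/\mathbb Z$ of such a length, the corresponding bound is eight.

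Choose $k_j\to\infty$ so slowly that $\sum_jN_j2^{-jt}/k_j=\infty$. Lay arcs end to end around $\mathbb R/\mathbb Z$, using $\lfloor N_j/(8k_j)\rfloor$ arcs of length $c_12^{-jt}/2$ at stage $j$. Their total length is infinite, so each point of the circle is covered at infinitely many stages. For $Q\in\mathcal D_j$, put $u(Q)=k_j$ if $Q$ meets $K\cap\Phi^{-1}(V)$ for an arc $V$ of stage $j$, and put $u(Q)=0$ otherwise. Then (6) holds for $K\cap[0,1)$.

By Theorem 11, this set is unavoidable. By (F), every estimator has $\mu(X_\rho)=1$ a.s. in some model, and the upper bound in (25) then gives $\mathcal H^t(X_\rho)>0$. This proves (iii).

Finally, $L(n)=n^{\gamma+o(1)}$. Hence (24) holds for $t>3-(1-\gamma)/\rho$ and fails for $t<3-(1-\gamma)/\rho$. Part (iv) now follows from (iii), since the same estimator (13) works for every $t$. □
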